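# Zero Duality Gap for Well-Conditioned Optimal Power Flow on Two-Dimensional Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The semidefinite dual of the AC optimal power flow (OPF) problem can have a nonzero gap when lines are congested or nodal prices are negative. This paper gives a geometric condition under which a different dual is exact. We study the polar OPF problem, with angle-difference limits and bounded data, on two-dimensional networks: those in which $O(r^2)$ buses lie within $r$ lines of any bus. Suppose that a feasible point minimizes an augmented Lagrangian, with bounded complementary multipliers and quadratic margin $\kappa$, against all changes confined to a ball of radius $\exp(O(\kappa^{-4}))$. Then that point is the unique global optimum, and a convex relaxation with $O(n)$ variables has zero duality gap. For fixed $\kappa$, the optimum is computable in polynomial time. Nothing is assumed about price signs, congestion, R/X ratios or treewidth. Without any margin, and for fixed $\varepsilon$, the penalized OPF problem can be solved globally, to inverse-polynomial accuracy and in polynomial time, after a quadratic perturbation of size $\varepsilon$. Dimension two is the exact threshold: for every larger growth exponent the first result is false and the second task is NP-hard. The radius must be exponential in $1/\kappa$, so the results are asymptotic in nature.**

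***Index Terms*—Convex relaxation, duality gap, global optimality, meshed network, optimal power flow, polynomial-time algorithm.**

## I. Introduction

Lavaei and Low [1] observed that a semidefinite programming (SDP) dual solves the optimal power flow (OPF) problem exactly on standard benchmarks. They asked which physical property of a power system makes this nonconvex problem tractable. Their answer was based on signs: if resistances and nodal prices are positive, the Perron–Frobenius theorem controls the dual matrix. This is a proof for resistive networks and a heuristic for general ones.

Later work showed that congestion and negative prices can create a gap [2]. Exactness was established under further hypotheses for radial networks and networks with tunable phase shifters, as surveyed in [3], and for meshes with a special cycle structure [4]. The general problem is strongly NP-hard [5], and expensive local optima have recently been reported in unmodified benchmarks [6].

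There is nevertheless good numerical evidence that strengthening a relaxation on small groups of buses often closes the gap in large networks [7], [8]. The theory known to us does not explain this. Finite convergence of the moment hierarchy [9] comes with no bound that is uniform in the network size. The approximation scheme of [10] is exponential in the treewidth, which grows without bound for two-dimensional meshes.

This paper uses another physical property: a power network is spread over a surface. For the polar OPF problem with angle-difference limits and bounded data, on networks of at most quadratic growth, we prove three results.

1. A point that is optimal with a quadratic margin on every area of a certain radius is globally optimal. The radius does not depend on the number of buses.
2. In that case a dual built from such areas has zero gap. For a fixed margin, the optimum can be computed in polynomial time.
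3. With no margin at all, the penalized problem can be solved globally in polynomial time, to inverse-polynomial accuracy, after any fixed small perturbation of a specified quadratic form.

Each statement fails for every growth exponent above two (the third unless P = NP).

The closest earlier results are in combinatorial optimization. Our margin is a continuous analogue of Bilu–Linial stability [11], and the third result is a certified algorithm in the spirit of [12]. Angelidakis *et al.* [13] obtained exact relaxations and certified algorithms for independent sets in planar graphs by cutting the graph into pieces. Knabe's criterion for spectral gaps [14] is a related local-to-global principle.

Cutting into pieces does not work directly for OPF, because the problem is invariant under a common rotation of all phases. Two operating points may have almost the same line flows and very different phases, so pasting one into the other creates large errors on the boundary. Our main technical step overcomes this with a family of sawtooth-shaped test states. It combines the logarithmic cutoff of Mermin–Wagner arguments [15], lamination from the calculus of variations [16], and the random partition of [17]. The difficulty is real: our counterexamples to the first two statements above dimension two are planar networks.

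Section II formulates the problem, and Section III states the results. Section IV proves the local-to-global principle and the absence of a gap. Section V gives examples, and Section VI concludes. The Appendix contains the cited tools, the hardness proofs and the remaining proofs.

*Notations:*

- $\mathrm i$ is the imaginary unit, and $^*$ denotes complex conjugation.
- $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $t_+=\max\{t,0\}$.
- $\mathcal N(k)$ is the set of neighbors of bus $k$, and $\mathcal N[k]=\mathcal N(k)\cup\{k\}$.
- $\operatorname{dist}(k,l)$ is the least number of lines on a path from $k$ to $l$, and $B(k,r)=\{l:\operatorname{dist}(k,l)\le r\}$.
- $\theta_{kl}=\theta_k-\theta_l$.
- $C$ and $c$ are positive constants that may change from line to line. They never depend on the number of buses.

## II. OPF Problem: Formulation and Computational Complexity

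Consider a connected network with bus set $\mathcal N=\{1,\dots,n\}$, where $n\ge2$. A *state* $x$ assigns to each bus a phase $\theta_k\in\mathbf R$ and a vector
$$m_k=(|V_k|,P_{G_k},Q_{G_k})\in\mathcal B_k .$$
The box $\mathcal B_k$ is given by the voltage and generation limits. Put $V_k=|V_k|e^{\mathrm i\theta_k}$ and $S_{G_k}=P_{G_k}+Q_{G_k}\mathrm i$. The power entering line $(k,l)$ at bus $k$ is
$$S_{kl}=Y'_{kl}|V_k|^2+Y_{kl}V_kV_l^* .$$
The complex coefficients are arbitrary, so Π models, fixed taps and lossless transformers are included. With load $S_{D_k}$ and shunt coefficient $Y_k$, the *constraints of bus $k$* are
$$S_{D_k}+Y_k|V_k|^2+\sum_{l\in\mathcal N(k)}S_{kl}-S_{G_k}=0, \tag{1a}$$
$$|S_{kl}|\le S^{\max}_{kl},\qquad |\mathrm{Re}\,S_{kl}|\le P^{\max}_{kl},\qquad |V_k-V_l|^2\le(\Delta V^{\max}_{kl})^2, \tag{1b}$$
$$|\theta_{kl}|\le\theta^{\max}_{kl} \tag{1c}$$
for $l\in\mathcal N(k)$, where $\theta_{kl}^{\max}\le\pi$. Any limit in (1b) may be omitted.

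The OPF problem is to minimize $f(x)=\sum_kf_k(m_k)$ over the states that satisfy (1) at every bus. Each $f_k$ is a polynomial of degree at most two, with coefficients of either sign.

This is the usual polar formulation. It differs from that of [1] in having real phases subject to (1c), which excludes voltage profiles that wind around a cycle. In algorithmic statements the data are rational, with angle limits given in degrees.

*Definition 1:* A network has *growth exponent* $\beta$ with constant $D$ if $|B(k,r)|\le Dr^\beta$ for all $k$ and all $r\ge1$. It is *two-dimensional* if this holds with $\beta=2$.

In particular, $|\mathcal N[k]|\le D$. A network drawn in the plane with bounded line lengths and a bounded number of buses per unit square is two-dimensional, even if its lines cross. Appendix B shows that OPF remains NP-hard on two-dimensional networks.

The *view* of bus $k$ is the linear function
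$$z_k(x)=\big((m_l)_{l\in\mathcal N[k]},\ (\theta_{kl})_{l\in\mathcal N(k)}\big).$$
The constraints (1) have the form $c_k(z_k(x))\in\mathcal C_k$. Here $c_k$ lists the left side of (1a) and the quantities $S_{kl}$, $|V_k-V_l|^2$ and $\theta_{kl}$, and $\mathcal C_k$ is a closed convex set containing $0$. Distances between states are measured by
$$\|x-x^\circ\|^2=\sum_k|z_k(x)-z_k(x^\circ)|^2. \tag{2}$$
This vanishes exactly when the two states differ by a common phase shift. Uniqueness is always understood up to such a shift.

## III. An Area-Based Approach to Solving OPF

Given multipliers $\lambda_k$ and a penalty $K\ge1$, define the augmented Lagrangian $J(x)=\sum_kJ_k(z_k(x))$ as in [18], with
$$J_k=f_k+\varphi_k\circ c_k,\qquad \varphi_k(v)=\min_{v'\in\mathcal C_k}\big\{\lambda_k^T(v-v')+K|v-v'|^2\big\}. \tag{3}$$
If the constraints of bus $k$ hold, then $J_k\le f_k$. At a feasible state, the equality $J=f$ is complementary slackness. For $\lambda=0$, minimizing $J$ over all states is the *penalized OPF problem*.

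Throughout, $\Gamma$ denotes a bound on $K$, on each $|\lambda_k|$, and on the absolute value of every datum of the problem.

*Definition 2:* A state $x^\circ$ has *margin $\kappa$ at radius $R$* if
$$J(x)\ge J(x^\circ)+\kappa\|x-x^\circ\|^2 \tag{4}$$
for every state $x$ that coincides with $x^\circ$ outside some ball of radius $R$. For $R=\infty$, all states are allowed. The state is *$\kappa$-stable at radius $R$* if it is feasible and, for some $\lambda$ and $K$ within the bound $\Gamma$, it has this margin and satisfies $J(x^\circ)=f(x^\circ)$.

Stability is a conditioning assumption. By (3), it says that a competing state which is feasible after the constraints are shifted by $v$ costs at least
$$f(x^\circ)-\lambda^Tv-K|v|^2+\kappa\|x-x^\circ\|^2 .$$
The prices therefore need to be valid only up to a second-order error. Every unique nondegenerate optimum has this property for some constants.

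*Lemma 1:* Let $x^\circ$ be the unique global optimum. Suppose that for some $\lambda$ and $K$ we have $J(x^\circ)=f(x^\circ)$, and that (4) holds near $x^\circ$ with some $\kappa>0$. Then, for every sufficiently large $K$, the state $x^\circ$ has margin $1/K$ at radius $\infty$.

*Proof:* See Appendix C. □

The local hypothesis of Lemma 1 is the classical consequence of the second-order sufficient conditions [18]. The first theorem says that a margin need only be tested on bounded areas.

*Theorem 1:* For all $D$, $\Gamma$ and $\varepsilon\in(0,1]$, there is an integer
$$R(\varepsilon)\le\exp\big(C(D,\Gamma)\,\varepsilon^{-4}\big)$$
with the following property. On every two-dimensional network with constants $D$ and $\Gamma$, a state with margin $\kappa\in[0,1]$ at radius $R(\varepsilon)$ has margin $\kappa-\varepsilon$ at radius $\infty$.

To construct the dual, fix $R$ and call $\mathcal A_a=B(a,2R)$ the *area* of bus $a$. Define the compact set
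$$\Sigma_a=\Big\{\big(z_k(x'),\,|z_k(x')|^2,\,f_k(m'_k)\big)_{k\in\mathcal A_a}:\ x'\text{ is a state satisfying (1) at every bus of }\mathcal A_a\Big\}.$$
It depends only on the data in and next to the area. Introduce free variables $x\in\mathbf R^{4n}$ and $q,w\in\mathbf R^n$, and write
$$\zeta_a=\big(z_k(x),q_k,w_k\big)_{k\in\mathcal A_a}.$$

**Optimization 1:** Minimize $\sum_kw_k$ subject to $\zeta_a\in\Sigma_a$ for every $a$.

This is an equivalent form of the OPF problem. Its constraints force $x$ to be a feasible state and $w_k$ to equal $f_k(m_k)$, and every feasible state arises in this way.

**Optimization 2:** Minimize $\sum_kw_k$ subject to $\zeta_a\in\operatorname{conv}\Sigma_a$ for every $a$.

**Optimization 3 (Area Dual):** Maximize $\sum_a\min_{\sigma\in\Sigma_a}\nu_a^T\sigma$ over vectors $\nu_a$, subject to the linear condition that $\sum_a\nu_a^T\zeta_a=\sum_kw_k$ identically in $(x,q,w)$.

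Optimization 2 is convex and has $6n$ variables. Optimization 3 is the Lagrangian dual of Optimization 1, obtained by giving each area a copy of $\zeta_a$ and pricing the consistency of the copies. The optimal values of Optimizations 1, 2 and 3 are nonincreasing in this order.

*Theorem 2:* Consider a two-dimensional network with constants $D$ and $\Gamma$. Let $\kappa\in(0,1]$ and $R=R(\kappa/2)$. If some state $x^\circ$ is $\kappa$-stable at radius $R$, then the following statements hold.

1. The duality gap is zero: Optimizations 1–3 all attain the optimal value $f(x^\circ)$.
2. Every feasible point of Optimization 2 satisfies
$$\sum_kw_k\ge f(x^\circ)+\frac\kappa2\|x-x^\circ\|^2 .$$
Hence $x^\circ$ is the unique global optimum of the OPF problem, and every solution of Optimization 2 returns it.
3. For fixed $D$, $\Gamma$ and $\kappa$, a vector $x$ with $\|x-x^\circ\|\le\delta$ can be computed in time polynomial in the input length and $\log(1/\delta)$.

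*Proof:* See Section IV-D for Parts 1) and 2), and Appendix C for Part 3). □

**Algorithm for Solving OPF:**

1. Form the areas with $R=R(\kappa/2)$.
2. Solve Optimization 2 by the method of Appendix C.
3. Read the voltages and the dispatch from the variable $x$.

The algorithm needs neither $x^\circ$ nor its multipliers. The next theorem assumes no margin.

*Theorem 3:* Fix $D$, $\Gamma$ and $\varepsilon\in(0,1]$. Given a penalized OPF problem on a two-dimensional network with these constants, one can compute a state $x^\circ$ such that
$$J(x^\circ)\le J(x)+\varepsilon\|x-x^\circ\|^2+\delta\qquad\text{for every state }x, \tag{5}$$
in time polynomial in the input length and $1/\delta$.

*Proof:* See Appendix C. □

Thus $x^\circ$ is within $\delta$ of the global optimum once a small quadratic cost, centered at $x^\circ$, is added at each bus. The size of that cost does not depend on $n$. The last theorem shows that these results cannot be extended beyond dimension two.

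*Theorem 4:* The following statements hold for suitable fixed $D$ and $\Gamma$, which may depend on $\beta$.

1. On two-dimensional networks, the OPF problem is NP-hard. So is achieving (5) with $\varepsilon=0$ and $\delta=10^{-3}$.
2. For each $\beta>2$ there is $\varepsilon>0$ such that achieving (5) with $\delta=1$ is NP-hard on networks of growth exponent $\beta$.
3. For each $\beta>2$ there is $\kappa>0$ such that, for every $R$, both of the following occur on planar networks of growth exponent $\beta$:
   - a state is $\kappa$-stable at radius $\infty$, but Optimization 2 has a positive gap;
   - a state is $\kappa$-stable at radius $R$, but is not globally optimal.
4. On two-dimensional networks, both failures in Part 3) occur whenever $\kappa$ is small and $R\le\exp(c/\kappa)$.

*Proof:* See Appendix B for Parts 1) and 2), and Section V-B for Parts 3) and 4). These constructions use some generators with negative offers. □

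*Remark 1:* Stability at radius $R$ consists of $n$ tests, each in a bounded number of variables. Theorem 2 thus gives a local certificate that a local solution is global, which is one of the uses of duality proposed in [1].

*Remark 2:* The seminorm (2) cannot be replaced by the ordinary norm, even after a reference phase is fixed. At an optimum, shifting all the other phases by $t$ changes $J$ by $O(t^2)$, while the squared ordinary distance is $(n-1)t^2$. A margin in the ordinary norm is therefore always $O(1/n)$.

*Remark 3:* The constants in Lemma 1 depend on the instance and may deteriorate along a family of networks. Instances with flat directions, such as those reported in [6], have no positive margin. Theorem 2 does not apply to them, whereas Theorems 1 and 3 do.

## IV. Zero Duality Gap for Two-Dimensional Networks

Fix a state $x^\circ$. For another state $x$, write
$$u_k=\theta_k-\theta_k^\circ,\qquad d_k=m_k-m_k^\circ,$$
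$$e_k(x)=\sum_{j\in\mathcal N[k]}|d_j|^2+\sum_{j\in\mathcal N(k)}(u_k-u_j)^2 .$$
Then $\sum_ke_k(x)=\|x-x^\circ\|^2$. Subsections A–C concern an arbitrary function of the form
$$H(x)=\sum_k\big(g_k^Td_k+G_k(x)\big),\qquad |G_k(x)|\le e_k(x), \tag{6}$$
where $g_k\in\mathbf R^3$ and $G_k$ is a continuous function of $z_k(x)$. We show that if $H$ is nonnegative on states supported in a ball, then it is almost nonnegative on all states. In these subsections, constants depend only on $D$.

### A. Logarithmic Cutoffs

Let $\eta\in(0,1]$, $r_0=\lceil\exp(\eta^{-4})\rceil$ and $R=r_0^4$. Define
$$\chi_l(k)=\left(1-\frac{\log\max\{\operatorname{dist}(k,l),1\}}{\log r_0}\right)_+,\qquad \sigma_{lk}=\sum_{j\in\mathcal N(k)}\big(\chi_l(j)-\chi_l(k)\big)^2 .$$
Put $t=\operatorname{dist}(k,l)$. If $1\le t\le r_0$, then $\sigma_{lk}\le4D/(t\log r_0)^2$. Otherwise $\sigma_{lk}=0$. At most $4^{i+1}D$ buses have $2^i\le t<2^{i+1}$. Summing over these ranges gives
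$$\sum_k\sigma_{lk}\le\frac{C}{\log r_0}\le C\eta^4. \tag{7}$$
This is the only step that fails for larger polynomial growth.

### B. A Single Area

For $\mathcal Q\subseteq\mathcal N$, let $\partial\mathcal Q$ be the set of buses $k$ for which $\mathcal N[k]$ meets both $\mathcal Q$ and its complement.

*Lemma 2:* Let $\gamma\ge0$. Suppose that $H(x')\ge-\gamma$ for every state $x'$ that coincides with $x^\circ$ outside $\mathcal Q$. Then every state $x$ satisfies
$$\sum_{k\in\mathcal Q}\big(g_k^Td_k+G_k(x)\big)+\sum_l\psi_l(\mathcal Q)\,e_l(x)\ge-\frac{4\gamma|\mathcal Q|}{\eta}, \tag{8}$$
where the coefficients
$$\psi_l(\mathcal Q)=C\Big(\eta\,\mathbf 1_{l\in\mathcal Q}+\eta^{-3}\sum_{k\in\mathcal Q}\sigma_{lk}+\eta^{-3}\,|\partial\mathcal Q\cap B(l,r_0)|\Big) \tag{9}$$
do not depend on $x$.

*Proof:* We build test states that copy $x$ on a thin strip between two levels of $u$ and then return slowly to $x^\circ$. The height of the strip must exceed the local phase differences, yet vary slowly across the network.

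*Step 1: the height.* Write $e_k=e_k(x)$ and define
$$A_k=\eta^{-1}\max_l\chi_l(k)\sqrt{e_l},\qquad \alpha_k=\max_{j\in\mathcal N(k)}|A_j-A_k|,\qquad \bar A_k=\max_{j\in\mathcal N[k]}A_j .$$
These definitions give
$$\sqrt{e_k}\le\eta A_k,\qquad \alpha_k^2\le\eta^{-2}\sum_l\sigma_{lk}e_l,\qquad \bar A_k^2\le\eta^{-2}\sum_{l\in B(k,r_0)}e_l. \tag{10}$$

*Step 2: the test states.* For $t\in\mathbf R$ and $s>0$, put
$$T_k=\big(s-|A_k-2s|\big)_+ .$$
Then $0\le T_k\le A_k$, and $T_k>0$ exactly when $A_k/3<s<A_k$. Call a bus $k\in\mathcal Q$ *active* if $0<u_k-t<T_k/\eta$. Call it *copied* if $t$ belongs to the interval
$$I_k=\Big(u_k-\frac{T_k}{1+\eta},\ u_k\Big).$$
Define $x'=x'(t,s)$ through its deviations from $x^\circ$. They are zero outside $\mathcal Q$, and for $k\in\mathcal Q$ they are
$$u'_k=\big(\min\{u_k-t,\ T_k-\eta(u_k-t)\}\big)_+,\qquad d'_k=\begin{cases}d_k&\text{if $k$ is copied,}\\0&\text{otherwise.}\end{cases}$$
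This is a state, because $m'_k$ is either $m_k$ or $m_k^\circ$. An inactive bus has $u'_k=0$ and $d'_k=0$. A copied bus has $u'_k=u_k-t$.

Integrate against the measure $d\mu=dt\,ds/s^2$. If $A_k>0$, then
$$\int_0^\infty T_k\frac{ds}{s^2}=\int_{A_k/3}^{A_k/2}\frac{3s-A_k}{s^2}ds+\int_{A_k/2}^{A_k}\frac{A_k-s}{s^2}ds=\log\frac{27}{16}.$$
Hence every bus of $\mathcal Q$ with $A_k>0$ is copied on a set of the same measure,
$$\omega=\frac{\log(27/16)}{1+\eta}\in\Big[\frac14,1\Big],$$
and is active on a set of measure at most $1/\eta$. A bus with $A_k=0$ is never active and has $d_k=0$. Since $H(x')$ is bounded and vanishes when no bus is active, we obtain
$$\int d'_k\,d\mu=\omega d_k\quad(k\in\mathcal Q),\qquad \int H(x')\,d\mu\ge-\frac{\gamma|\mathcal Q|}{\eta}. \tag{11}$$
It remains to estimate
$$E_k=\Big|\int G_k(x')\,d\mu-\omega\,\mathbf 1_{k\in\mathcal Q}\,G_k(x)\Big| .$$
Clearly $E_k=0$ if $\mathcal N[k]$ does not meet $\mathcal Q$.

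*Step 3: a bound valid at every bus.* We have $0\le u'_j\le A_j$ and $|d'_j|\le A_j$. Thus $e_k(x')\le2D\bar A_k^2$. Moreover, $e_k(x')=0$ unless a bus of $\mathcal N[k]$ is active, which happens on a set of measure at most $D/\eta$. Since also $|G_k(x)|\le\bar A_k^2$,
$$E_k\le C\bar A_k^2/\eta. \tag{12}$$

*Step 4: interior buses.* We claim that if $\mathcal N[k]\subseteq\mathcal Q$, then
$$E_k\le C\big(\eta e_k+\alpha_k^2/\eta\big). \tag{13}$$
If $\alpha_k\ge A_k/2$, then $\bar A_k\le3\alpha_k$, and (12) proves the claim. Otherwise write $A=A_k>0$, $\alpha=\alpha_k<A/2$ and $b=\sqrt{e_k}\le\eta A$.

A bus of $\mathcal N[k]$ can be active only if $A/6<s<3A/2$. Fix such an $s$. For $j\in\mathcal N[k]$ we have $|u_j-u_k|\le b$ and $|T_j-T_k|\le\alpha$. Each endpoint of $I_j$ therefore lies within $b+\alpha$ of the corresponding endpoint of $I_k$.

Let $U$ be the set of $t$ within $b+\alpha$ of an endpoint of $I_k$. Its length is at most $4(b+\alpha)$. There are four cases.

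- If $t\in U$, use $|u'_j-u'_k|\le|u_j-u_k|+\alpha$ and $|d'_j|\le|d_j|$. These give $e_k(x')\le2b^2+2D\alpha^2$.
- If $t\notin U$ lies to the right of $I_k$, no bus of $\mathcal N[k]$ is active. Hence $G_k(x')=0$.
- If $t\in I_k\setminus U$, all buses of $\mathcal N[k]$ are copied. Hence $z_k(x')=z_k(x)$ and $G_k(x')=G_k(x)$.
- If $t\notin U$ lies to the left of $I_k$, then $d'_j=0$ and $u'_j=(T_j-\eta(u_j-t))_+$ for all $j\in\mathcal N[k]$. Hence $e_k(x')\le2\eta^2b^2+2D\alpha^2$. Also, $e_k(x')=0$ unless one of these buses is active, which confines $t$ to a set of length at most $3DA/(2\eta)$.

Combining the cases,
$$\int_{\mathbf R}\big|G_k(x')-\mathbf 1_{I_k}(t)G_k(x)\big|\,dt\le C\Big[(b+\alpha)(b^2+\alpha^2)+\frac A\eta\big(\eta^2b^2+\alpha^2\big)\Big].$$
The first term in brackets is at most $2(b^3+\alpha^3)\le2A(\eta b^2+\alpha^2)$. The integral of $ds/s^2$ over $s>A/6$ equals $6/A$. This proves (13).

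*Step 5: summation.* By (11),
$$\omega\sum_{k\in\mathcal Q}\big(g_k^Td_k+G_k(x)\big)+\sum_kE_k\ge-\frac{\gamma|\mathcal Q|}{\eta}.$$
Use (12) on $\partial\mathcal Q$ and (13) at interior buses. Substituting (10) and dividing by $\omega$ gives (8). ∎

If $\mathcal Q\subseteq B(a,R)$, then $\psi_l(\mathcal Q)=0$ outside $B(a,R+r_0+1)\subseteq\mathcal A_a$. Thus (8) involves only the views of buses in one area.

### C. The Whole Network

*Lemma 3:* There is a random partition of $\mathcal N$ into possibly empty sets $\mathcal Q_a\subseteq B(a,R)$, $a\in\mathcal N$, such that
$$\mathbf E\sum_a\psi_l(\mathcal Q_a)\le C_0\eta\qquad\text{for every }l,$$
where $C_0\ge1$ depends only on $D$.

*Proof:* We use the partition of [17]. Choose $\varrho$ uniformly in $[R/2,R]$, and independently order the buses uniformly at random. Assign each bus to the first bus $a$ within distance $\varrho$ of it.

The set $\mathcal N[k]$ is split only if the first bus of $B(k,\varrho+1)$ is farther than $\varrho-1$ from $k$. List the buses as $l_1,l_2,\dots$ by nondecreasing distance from $k$. For $l_i$ to be this first bus, $\varrho$ must lie in an interval of length $2$, and $l_i$ must precede $l_1,\dots,l_{i-1}$. Only $i\le D(R+1)^2$ can occur. The probability of a split is therefore at most
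$$\frac4R\sum_{i\le D(R+1)^2}\frac1i\le\frac{C\log R}{R}.$$
If $\mathcal N[k]$ is split, then $k\in\partial\mathcal Q_a$ for at most $D$ values of $a$. Otherwise $k$ lies in no such boundary. By (7) and (9),
$$\mathbf E\sum_a\psi_l(\mathcal Q_a)\le C\Big(\eta+\eta^{-3}\,\frac{r_0^2\log R}{R}\Big).$$
Since $R=r_0^4$ and $\eta^{-3}\le\eta\log r_0$, the right side is at most $C\eta$. ∎

Suppose now that $H\ge-\gamma$ on every state that coincides with $x^\circ$ outside a ball of radius $R$. Summing (8) over the partition and taking expectations gives
$$H(x)\ge-C_0\eta\|x-x^\circ\|^2-\frac{4\gamma n}{\eta}\qquad\text{for every state }x. \tag{14}$$

### D. Application to the OPF Problem

Completing the square in (3) gives
$$\varphi_k(v)=K\operatorname{dist}\Big(v+\frac{\lambda_k}{2K},\,\mathcal C_k\Big)^2-\frac{|\lambda_k|^2}{4K},$$
where the distance is Euclidean. Hence $\nabla\varphi_k$ is $2K$-Lipschitz. The function $\varphi_k$ is a sum of a part for the angle limits and a part for the other constraints. The angle components of $c_k$ are linear. Its other components, and their first two derivatives, are bounded on the convex set of views of states.

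It follows that $\nabla J_k$ is $2M$-Lipschitz on that set, for some $M=M(D,\Gamma)\ge1$. Write $z_k^\circ=z_k(x^\circ)$ and
$$F_k(x)=J_k(z_k(x))-J_k(z_k^\circ)-\nabla J_k(z_k^\circ)^T\big(z_k(x)-z_k^\circ\big).$$
Then $|F_k|\le Me_k$. Collecting the linear terms bus by bus gives
$$\sum_k\nabla J_k(z_k^\circ)^T\big(z_k(x)-z_k^\circ\big)=\sum_k\big(\bar g_k^Td_k+h_ku_k\big) \tag{15}$$
for all $x\in\mathbf R^{4n}$, where $h_k=\partial J/\partial\theta_k$ at $x^\circ$.

*Proof of Theorem 1:* Take $\eta=\varepsilon/(2MC_0)$, and let $R(\varepsilon)$ be the corresponding value $r_0^4$. Varying a single phase in (4) shows that $h_k=0$ for every $k$. Therefore
$$H=\frac{J(x)-J(x^\circ)-\kappa\|x-x^\circ\|^2}{2M}$$
has the form (6), with $g_k=\bar g_k/(2M)$ and $G_k=(F_k-\kappa e_k)/(2M)$. Inequality (14) with $\gamma=0$ is the assertion. ∎

*Proof of Parts 1) and 2) of Theorem 2:* Use the same $H$, with $\varepsilon=\kappa/2$. Define two affine functions of $(z_k,q_k,w_k)$:
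$$\tilde e_k=q_k-2z_k^Tz_k^\circ+|z_k^\circ|^2,\qquad \tilde F_k=w_k-f_k(m_k^\circ)-\nabla J_k(z_k^\circ)^T(z_k-z_k^\circ).$$
Since $J_k\le f_k$ at $x^\circ$ and the sums are equal, $J_k(z_k^\circ)=f_k(m_k^\circ)$ for every $k$.

Consider the point of $\Sigma_a$ produced by a state $x'$. For $k\in\mathcal A_a$ we have $\tilde e_k=e_k(x')$. We also have $\tilde F_k\ge F_k(x')$, because $x'$ satisfies the constraints of bus $k$. By Lemma 2, the function
$$\Psi_a=\mathbf E\Big[\sum_{k\in\mathcal Q_a}\big(\bar g_k^Td_k+\tilde F_k-\kappa\tilde e_k\big)+2M\sum_l\psi_l(\mathcal Q_a)\tilde e_l\Big]$$
is nonnegative on $\Sigma_a$. It is an affine function of $\zeta_a$ alone.

Let $b_l=2M\,\mathbf E\sum_a\psi_l(\mathcal Q_a)$. Lemma 3 gives $b_l\le\kappa/2$. Hence
$$\Phi_a=\Psi_a+\Big(\frac\kappa2-b_a\Big)\tilde e_a$$
is also affine and nonnegative on $\Sigma_a$, and therefore on its convex hull. Sum over $a$ and use (15) with $h_k=0$. This gives the identity
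$$\sum_kw_k-f(x^\circ)=\sum_a\Big(\Phi_a+\frac\kappa2\tilde e_a\Big)\qquad\text{for all }(x,q,w). \tag{16}$$

On $\operatorname{conv}\Sigma_a$, Jensen's inequality gives $q_a\ge|z_a|^2$, so $\tilde e_a\ge|z_a-z_a^\circ|^2$. Part 2) now follows from (16).

For Part 1), write the $a$th term on the right of (16) as $\nu_a^T\zeta_a-t_a$. By (16), the vectors $\nu_a$ are feasible for Optimization 3, and $\sum_at_a=f(x^\circ)$. Each term is nonnegative on $\Sigma_a$, so the dual value of $(\nu_a)$ is at least $f(x^\circ)$. Weak duality completes the proof. ∎

## V. Power System Examples

All lines in this section and in Appendix B are resistive. A line of conductance $y$ has $S_{kl}=y(|V_k|^2-V_kV_l^*)$. There are no shunts, the limits (1b) are absent, and generator outputs range over $[-6,6]^2$. Unless stated otherwise, the angle limits are $\pi/2$.

We use the inequality
$$\tfrac12(1-\cos t)+2\big(|t|-\tfrac\pi2\big)_+^2\ge\frac{t^2}{10}. \tag{17}$$
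For $|t|\le\pi/2$, it follows from $1-\cos t\ge4t^2/\pi^2$. For $|t|=\pi/2+v$ with $v>0$, the right side is at most $1/2+v^2/5$. The left side is at least $1/2+2v^2$ if $v\le\pi$, and at least $2v^2$ if $v>\pi$.

### A. Example 1: Large Meshes With a Large SDP Gap

A *cell* consists of two buses joined by a line of conductance $1$. Bus 1 has $|V_1|=1$ and a generator with cost $P_{G_1}$. Bus 2 has an active load of $3/16$, no generator, and $0.1\le|V_2|\le0.5$.

The only feasible state has $\theta_{12}=0$, $|V_2|=1/4$ and cost $3/4$. Its active prices are $1$ and $-2$, and its reactive prices are zero. The four balance equations have a nonsingular Jacobian in $(P_{G_1},Q_{G_1},|V_2|,\theta_{12})$, so (4) holds locally for large $K$. By Lemma 1, the cell has a positive margin at radius $\infty$ for some $K$. The SDP relaxation of [1], however, admits the matrix
$$W=\begin{bmatrix}1&7/16\\7/16&1/4\end{bmatrix}$$
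in place of $VV^*$, at cost $9/16$.

Take $N^2$ cells, and join their generator buses in a square grid by tie lines of conductance $y=1/(32K)$. Use the same prices and the penalty $2K$. Let $S_k^{\rm tie}$ be the total tie-line outflow at bus $k$. Since $2|v+v'|^2\ge|v|^2-2|v'|^2$,
$$J\ge\sum_{\rm cells}J_{\rm cell}+\sum_k\big(\mathrm{Re}\,S_k^{\rm tie}-2K|S_k^{\rm tie}|^2\big)+4K\sum_{\rm ties}\big(|\theta_{kl}|-\tfrac\pi2\big)_+^2 .$$
The middle sum is at least
$$(y-16Ky^2)\sum_{\rm ties}|V_k-V_l|^2=y\sum_{\rm ties}(1-\cos\theta_{kl}).$$
By (17), we get $J\ge\sum J_{\rm cell}+(y/5)\sum_{\rm ties}\theta_{kl}^2$. The replicated optimum is therefore $\kappa$-stable, with $\kappa$ and $\Gamma$ independent of $N$.

Theorem 2 applies to this entire family with one radius. The networks have unbounded treewidth and negative prices at half of their buses. Their SDP gap is at least $3N^2/16$, as the Kronecker product of the all-ones matrix with $W$ shows.

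### B. Example 2: The Threshold at Dimension Two

The following graph is modeled on the trees of Doyle and Snell [19]. Fix $\xi\in(1,2]$ and an integer $I\ge1$. In a complete binary tree of depth $I$, replace each of the $2^i$ edges of generation $i$ by a path of $\lceil\xi^i\rceil$ lines. A *cable* consists of two such trees with corresponding leaves identified. Its *terminals* are the two roots $p$ and $p'$. They are at distance $\ell=2\sum_{i=1}^I\lceil\xi^i\rceil\ge2\xi^I$.

*Lemma 4:* A cable has growth exponent $\beta_\xi=1+\log2/\log\xi$, with a constant independent of $I$. Moreover, all phase vectors satisfy
$$\theta_{pp'}^2\le\Omega\sum_{\text{lines of the cable}}\theta_{kl}^2,\qquad \Omega=2\sum_{i=1}^I\frac{\lceil\xi^i\rceil}{2^i}. \tag{18}$$
Here $\Omega=2I$ if $\xi=2$, and $\Omega$ is bounded in $I$ if $\xi<2$.

*Proof:* Average $\theta_{pp'}$ over the $2^I$ shortest paths between the terminals. A line of generation $i$ receives weight $2^{-i}$, and the Cauchy–Schwarz inequality gives (18).

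For a ball of radius $r$, let $i_0$ be the least integer with $\xi^{i_0}>2r$. Generations up to $i_0$ contain at most $C(2\xi)^{i_0}\le Cr^{\beta_\xi}$ buses, and all later paths are longer than $2r$. If the ball meets the early generations, it contains at most $C2^{i_0}r\le Cr^{\beta_\xi}$ other buses. Otherwise it contains at most one branching bus, and hence at most $6r+1$ buses. ∎

*Proof of Parts 3) and 4) of Theorem 4:* Join the terminals of a cable by a tie line. The network is planar. Each of its balls lies in three balls of the cable with the same radius, so its growth exponent is $\beta_\xi$.

Give every line conductance $1$, fix $|V_k|=1$, and use no loads. Each bus has a generator with cost $o_kP_{G_k}$, where
$$o_p=o_{p'}=-\frac1{20\Omega},\qquad o_k=1\ \text{ at all other buses.}$$
Let $x^\circ$ have zero phases and zero generation. Take $K=1$. Use the multiplier $o_k$ for the active balance at bus $k$, and zero for all other constraints. If $\rho_k$ denotes the left side of (1a), then
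$$J(x)=\sum_{\rm lines}\Big[(o_k+o_l)(1-\cos\theta_{kl})+2\big(|\theta_{kl}|-\tfrac\pi2\big)_+^2\Big]+\sum_k|\rho_k|^2. \tag{19}$$

Let $\mathcal E$ be the sum of $\theta_{kl}^2$ over the cable. By (17), the cable contributes at least $\mathcal E/10$ to (19). By (18), the tie contributes at least $-\theta_{pp'}^2/(20\Omega)\ge-\mathcal E/20$. Since $|S_{G_k}|\le|\rho_k|+\sum_l|\theta_{kl}|$,
$$\|x-x^\circ\|^2\le C\Big(\mathcal E+\theta_{pp'}^2+\sum_k|\rho_k|^2\Big)\le C\Omega\,J(x).$$
Thus $x^\circ$ is $(c/\Omega)$-stable at radius $\infty$, and the optimal cost is $0$.

Suppose that $\ell\ge4R+3$. Define the *level* of a bus as its distance from $p$ within the cable. The tie closes the levels $0,\dots,\ell$ into a cycle, and an area meets at most $4R+1$ cyclically consecutive levels. Each area therefore misses two levels $j$ and $j+1$ with $0\le j<\ell$.

Define two states $x^\pm$. Their phases are $\pm\pi/2$ on the levels up to $j$, and zero elsewhere. Their generation is $S_{G_p}=1\mp\mathrm i$, $S_{G_{p'}}=1\pm\mathrm i$, and zero elsewhere. Both states satisfy the constraints of the area, and their views in the area do not depend on $j$.

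Average the two corresponding points of $\Sigma_a$. The averaged views are those of the single state with zero phases and generation $1$ at $p$ and $p'$. The averaged values of $q_k$ and $w_k$ agree between areas. We obtain a feasible point of Optimization 2 with cost $-1/(10\Omega)<0$. This is the first failure.

For the second failure, keep the tie but do not identify the leaves. This at most doubles the growth constant. Consider a state that coincides with $x^\circ$ outside a ball of radius $R$. If the ball contains neither root, then $\theta_{pp'}=0$. Otherwise it contains no leaf, so all leaves have phase zero. In both cases (18) holds, and $x^\circ$ is $(c/\Omega)$-stable at radius $R$. Yet rotating one tree by $\pi/2$, and adjusting the two root generators, gives a feasible state of cost $-1/(10\Omega)$.

For $\beta>2$, choose $\xi<2$ with $\beta_\xi\le\beta$. Then $\Omega$ is bounded while $\ell$ is arbitrarily large, which proves Part 3). For $\xi=2$, the margin is $c/I$ and $\ell\ge2^{I+1}$, which proves Part 4). ∎

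## VI. Conclusion

On two-dimensional networks with bounded data, a quadratic margin on bounded areas implies global optimality for the polar OPF problem with angle limits. It also gives zero duality gap for the area dual and, when the margin is fixed, a polynomial-time algorithm. None of the sign conditions behind SDP exactness is needed. Without a margin, the penalized problem can still be solved globally after a small perturbation. The threshold at growth exponent two is sharp, and it comes from the phase symmetry of the AC equations.

The radii in these theorems are too large for numerical use, and the area dual is not an SDP. The correct radius, between $\exp(c/\kappa)$ and $\exp(C/\kappa^4)$, remains to be determined. It is also open whether a moment relaxation of bounded order is exact under the same hypothesis.

## Appendix

### A. Cited Tools

- **T1** [20]: For a fixed number of variables, the solvability of a system of rational polynomial equations and inequalities can be decided in time polynomial in their number, degree and bit length.
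- **T2** [21, Theorem 4.3.13]: Let a convex function on $\mathbf R^N$ be given by an oracle that evaluates it to any requested accuracy. Suppose that a minimizer lies inside a known box, at distance at least $1$ from its boundary. Then a point whose value is within $\tau$ of the minimum can be found in oracle time polynomial in $N$, the encoding length of the box, and $\log(1/\tau)$.
- **T3** [22]: There is $\varepsilon_0>0$ such that it is NP-hard to estimate the maximum cut of a cubic graph with $N_e$ edges to within $\varepsilon_0N_e$.

### B. NP-Hardness of OPF Problems

Let $\mathcal G$ be a cubic graph with $N_e$ edges and maximum cut $\mathrm{mc}$. Components can be treated separately and small ones by enumeration, so we assume that $\mathcal G$ is connected and large. Every bus below has a generator and no load.

**Case 1 (Part 1 of Theorem 4).** Replace each edge by a path of odd length $L\in\{N_e,N_e+1\}$. A ball of radius $r<L/2$ has at most $6r+1$ buses, and the whole network has at most $L^2$. The network is therefore two-dimensional. Its maximum cut is $\mathrm{mc}+N_e(L-1)$.

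Use unit conductances, $0.95\le|V_k|\le1.05$, angle limits $0$, and costs $-P_{G_k}$. The cost of a feasible state is $-\sum_{\rm lines}(|V_k|-|V_l|)^2$. This concave function is minimized at a vertex of the voltage box. The optimal value is thus
$$-0.01\big(\mathrm{mc}+N_e(L-1)\big).$$
For $K=1$, the penalized objective is
$$\sum_{\rm lines}\big(2\theta_{kl}^2-|V_k-V_l|^2\big)+\sum_k\big(|\rho_k|^2+\mathrm{Re}\,\rho_k\big).$$
Since $|V_k-V_l|^2\le(|V_k|-|V_l|)^2+2\theta_{kl}^2$, its minimum is the preceding value minus $n/4$. Either minimum, known to within $10^{-3}$, determines $\mathrm{mc}$. ∎

**Case 2 (Part 2 of Theorem 4).** Fix a rational $\xi<2$ with $\beta_\xi<\beta$. Choose $I=O(\log N_e)$ such that $\xi^{I(\beta-\beta_\xi)}\ge N_e$. Replace each edge $\{k,k'\}$ of $\mathcal G$ by a tie line from $k$ to a new bus $p$, followed by a cable from $p$ to $k'$. The network has polynomial size.

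A ball of radius $r<\xi^I$ meets at most three cables and has at most $Cr^{\beta_\xi}$ buses. For $r\ge\xi^I$, the whole network has at most $CN_e\xi^{I\beta_\xi}\le Cr^\beta$ buses. The growth exponent is therefore $\beta$.

Fix $|V_k|=1$. Ties have conductance $1$, and cable lines have a large constant conductance $y\ge1$. Set $K=y$ and $\lambda=0$. The cost at bus $k$ is $o_kP_{G_k}$, with $o_k=-1/2$ at the vertices of $\mathcal G$ and at the buses $p$, and $o_k=1$ elsewhere. Define
$$\tilde\rho_k=\rho_k-\frac{o_k}{2y},\qquad \tilde J=J+\sum_k\frac{o_k^2}{4y}.$$
For a tie with angle $t$, put $v=(|t|-\pi/2)_+$. Let
$$X=\sum_{\text{cable lines}}\theta_{kl}^2+\sum_k|\tilde\rho_k|^2+\sum_{\rm ties}v^2 .$$
Completing the square in $\rho_k$ and using (17) gives
$$\tilde J\ge\frac y{10}X-\sum_{\rm ties}(1-\cos t).$$

Let $\Delta(t)=(2/\pi)\operatorname{dist}(t,\pi\mathbf Z)$. This function is $1$-Lipschitz, and $1-\cos t\le\Delta(t)+2v$. Divide the vertices of $\mathcal G$ by the parity of $\lfloor2\theta_k/\pi+\tau\rfloor$, with $\tau$ uniform in $[0,1)$. An edge is cut with probability $\Delta(\theta_{kk'})$, so $\sum_{\rm edges}\Delta(\theta_{kk'})\le\mathrm{mc}$.

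The angle of a tie differs from $\theta_{kk'}$ by the angle across its cable. By (18) and the Cauchy–Schwarz inequality,
$$\sum_{\rm ties}(1-\cos t)\le\mathrm{mc}+(2+\sqrt\Omega)\sqrt{N_eX}.$$
Since $\Omega$ is bounded, there is a constant $C_1$ independent of $y$ such that
$$\tilde J(x)\ge-\mathrm{mc}+\frac y{20}X-\frac{C_1N_e}y. \tag{20}$$

A maximum cut gives a state $x^c$ with phases in $\{0,\pi/2\}$, constant on each cable, and with $\tilde\rho=0$. It satisfies $\tilde J(x^c)=-\mathrm{mc}$. For any state $x$, the generation at bus $k$ differs from that in $x^c$ by at most
$$|\tilde\rho_k|+y\sum_{\text{cable lines at }k}|\theta_{kl}|+2\,(\text{number of ties at }k).$$
The angle of a tie differs by at most $\pi+v$. Hence
$$\|x-x^c\|^2\le C_2(y^2X+N_e)$$
for an absolute constant $C_2\ge1$.

Take $\varepsilon=1/(40C_2y)$, and let $x^\circ$ satisfy (5) with $\delta=1$. Comparing it with $x^c$, and evaluating $X$ at $x^\circ$, gives
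$$\tilde J(x^\circ)\le-\mathrm{mc}+\frac y{40}X+\frac{N_e}{40y}+1 .$$
Together with (20), this yields $\frac y{40}X\le(C_1+\frac1{40})N_e/y+1$. It follows that
$$|\tilde J(x^\circ)+\mathrm{mc}|\le\frac{(C_1+1)N_e}y+2 .$$
For a sufficiently large fixed $y$, this is an estimate of the kind that T3 shows to be NP-hard. ∎

### C. Proofs

*Proof of Lemma 1:* The function $J$ is nondecreasing in $K$, and $J(x^\circ)=f(x^\circ)$ persists as $K$ grows. Suppose that the claim fails along a sequence $K\to\infty$. Then there are states $x^K$, normalized by $\theta_1^K=\theta_1^\circ$, with
$$J(x^K)<f(x^\circ)+\frac{\|x^K-x^\circ\|^2}K .$$
Let $v_K^2$ be the sum of the squared distances from $c_k(z_k(x^K))$ to $\mathcal C_k$. By (3),
$$J(x^K)\ge f(x^K)+\frac K2v_K^2-\frac{|\lambda|^2}{2K}.$$
By (1c), we also have $\|x^K-x^\circ\|^2\le C(n+v_K^2)$. Thus $v_K\to0$, the sequence is bounded, and every limit point is feasible with cost at most $f(x^\circ)$. Uniqueness gives $x^K\to x^\circ$. For large $K$, this contradicts the local form of (4). ∎

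*Proof of Part 3) of Theorem 2:* Constants now depend on $D$, $\Gamma$ and $\kappa$. Let $\tau\in(0,1)$.

After setting $\theta_a=0$, the set $\Sigma_a$ is described by a bounded number of bounded variables. Replace sine and cosine by Taylor polynomials of degree $O(\log(2/\tau))$, replace the angle limits by rational approximations, and loosen the constraints by the approximation error. This produces a compact semialgebraic set $\Sigma_a^\tau\supseteq\Sigma_a$. Its points come from states that violate the constraints of the area by at most $\tau$.

On such states $J_k\le f_k+C\tau$. The argument of Section IV-D therefore gives $\Phi_a\ge-C\tau$ on $\operatorname{conv}\Sigma_a^\tau$.

The gradients of $\Phi_a$ and $\tilde e_a$ are bounded by a constant $\Lambda$, because the views of the feasible state $x^\circ$ are bounded. Let $\delta_a$ be the distance from $\zeta_a$ to $\operatorname{conv}\Sigma_a^\tau$, and consider the convex function
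$$\Theta(x,q,w)=\sum_kw_k+(2\Lambda+1)\sum_a\delta_a .$$
It equals $f(x^\circ)$ at the point corresponding to $x^\circ$. Let $\hat z_a$ be the view of bus $a$ at the point of $\operatorname{conv}\Sigma_a^\tau$ nearest to $\zeta_a$. Identity (16) gives
$$\Theta-f(x^\circ)\ge\sum_a\Big(\frac\kappa2|\hat z_a-z_a^\circ|^2+\delta_a\Big)-Cn\tau. \tag{21}$$
Since $|z_a(x)-\hat z_a|\le\delta_a$, every point with $\Theta\le f(x^\circ)+\tau$ satisfies $\|x-x^\circ\|\le C\sqrt{n\tau}$, provided that $n\tau\le1$.

By Carathéodory's theorem, the condition $\delta_a\le t$ is an existential polynomial system in a bounded number of variables. Bisection and T1 therefore evaluate $\Theta$ in polynomial time. With $\theta_1=0$, inequality (21) confines the minimizers of $\Theta$ to a box of size $Cn$. Apply T2 with $\tau=c\min\{\delta^2,1\}/n$. ∎

*Proof of Theorem 3:* Constants now depend on $D$, $\Gamma$ and $\varepsilon$. Put $R=R(\varepsilon/2)$, and let $\gamma\in(0,1)$. We first find a state that cannot be improved by more than $\gamma$ within any ball of radius $R$.

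Start from a state with zero phases, for which $J\le Cn$. Every state satisfies
$$J\ge-Cn+\sum_{\rm lines}(|\theta_{kl}|-\pi)_+^2 .$$
States that are no worse than the initial one thus have line angles $O(\sqrt n)$. If each iterate is normalized by $\theta_1=0$, it suffices to search over phases of size $O(n^{3/2})$. The partial derivatives of $J$ are $O(n^{3/2})$ in this range.

Choose a grid of spacing $c\gamma n^{-3/2}$, so that rounding the variables of one ball changes $J$ by at most $\gamma/4$. Each ball has polynomially many grid assignments in $n$ and $1/\gamma$. Evaluate $J$ to accuracy $\gamma/8$, and accept a change whenever its computed gain is at least $\gamma/2$.

Each accepted change gains at least $\gamma/4$, so the search stops after $O(n/\gamma)$ changes. At the final state $x^\circ$, no change within a ball gains more than $\gamma$.

Varying one phase and using $|F_k|\le Me_k$ gives $h_k^2\le C\gamma$. Phase invariance gives $\sum_kh_k=0$. Connectivity gives $|u_k-u_1|\le\sqrt n\,\|x-x^\circ\|$. Therefore
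$$\Big|\sum_kh_ku_k\Big|\le\frac\varepsilon4\|x-x^\circ\|^2+C\gamma n^3. \tag{22}$$
Consequently, the function
$$H=\frac1{2M}\sum_k\Big(\bar g_k^Td_k+F_k+\frac\varepsilon4e_k\Big)$$
has the form (6), and is at least $-C\gamma n^3$ on states that coincide with $x^\circ$ outside a ball of radius $R$. By (14),
$$2MH(x)\ge-\frac\varepsilon2\|x-x^\circ\|^2-C\gamma n^4$$
for every state $x$. Applying (22) once more gives
$$J(x)-J(x^\circ)\ge-\varepsilon\|x-x^\circ\|^2-C\gamma n^4 .$$
The choice $\gamma=c\min\{\delta,1\}/n^4$ proves (5). ∎
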